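# The PAC Redundancy of Learned Lossless Source Coding for Every Alphabet Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A coder is trained on $m$ samples of an unknown iid source with $K$ letters, and keeps learning while it compresses $l$ further samples. We determine the least redundancy that can be guaranteed with probability $1-P_e$ over the training data, with no restriction on the letter probabilities. For all $K,m,l$ and $P_e\le\frac12$ we find it up to absolute constants, and show that Laplace's rule with discounted training counts attains it to this accuracy. For large alphabets we find the exact limit. It is a single-letter conditional capacity of the Poisson channel, in which the training counts may be distorted at a relative entropy cost of $\ln(1/P_e)/K$. The limit has a phase transition: rare letters raise it for short test sequences, while for long ones and small $P_e$ it equals an explicit Gaussian capacity.**

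## I. Introduction

Let $p$ be an unknown distribution on $K\ge2$ letters. From a training sequence $x^m$, a coder produces a distribution $Q(\cdot|x^m)$ for an independent test sequence $Y^l$. Both sequences are iid with law $p$. Since $Q$ need not be a product distribution, the coder may learn online. We use nats and ideal codelengths, so the redundancy is

$$R(p,x^m)=D\big(p^l\,\|\,Q(\cdot|x^m)\big). \tag{1}$$

Under the PAC (probably approximately correct) criterion of [1], [2], the fundamental limit is

$$a(K,m,l,P_e)=\inf\Big\{a:\ \exists Q,\ \sup_pP\big(R(p,X^m)>a\big)\le P_e\Big\}. \tag{2}$$

The supremum is over the whole simplex. Throughout, $0<P_e\le\frac12$ and $L=\ln(1/P_e)$.

Coders that are frozen after training were analyzed for fixed alphabets in [2], [3]. Høst-Madsen, Zaeri Amirani and Santhanam [1] allowed online learning for $K=2$. Their converse comes from the *CLT regime*, where letters are frequent, and is a Gaussian channel capacity. Their coder mixes over a confidence interval and is evaluated in the *Poisson regime*, where a letter is rare. The two bounds do not meet, which leaves open both the limit and the regime that determines it.

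For general $K$, two extreme cases are understood. The case $m=0$ is universal coding [4], [5], [6]. The case $l=1$ is distribution estimation, where Mourtada [7] obtained the minimax order $(K+L\ln K)/m$ for large enough $m$; see also [8]. If (1) is instead averaged over $X^m$, the limit is a conditional capacity [9], [10]. For $K=2$ and $l=1$, this minimax average redundancy is [11]

$$\frac{1+o(1)}{2m}. \tag{3}$$

Theorem 1 below determines (2) up to absolute constants for all values of the four parameters. Theorem 3 gives its exact large-alphabet limit. Theorem 5 shows that either regime can be decisive, depending on the length of the test sequence.

We write $c,C$ for positive absolute constants that may change between occurrences, and $\mathbb P_\lambda$ for the Poisson law with mean $\lambda$. Put $d(u,v)=u\ln(u/v)-u+v$, so that

$$(\sqrt u-\sqrt v)^2\le d(u,v)\le (u-v)^2/v,\qquad \mathbb P_\lambda(k)=e^{-d(k,\lambda)}\,\mathbb P_k(k).$$

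Define the Stirling remainders $S$ and $\theta$ by

$$\Gamma(u+1)=\sqrt{2\pi u}\,(u/e)^ue^{S(u)},\qquad \Gamma(u+\tfrac12)=\sqrt{2\pi}\,(u/e)^ue^{-\theta(u)}. \tag{4}$$

The following facts are classical. The function $S$ is strictly convex, $S(u)\sim1/(12u)$ at infinity, and $\theta(u)=S(u)-S(2u)$. The function $\theta$ decreases from $\theta(0)=\frac12\ln2$ to $0$, and $\theta(u)\ge c/(1+u)$.

## II. Online Learning with Finite Samples

Let

$$\Psi(n,s)=\sum_{j=1}^K\ln\Big(1+\frac s{n+j}\Big),\qquad \sigma=\frac L{m+L}.$$

**Theorem 1.** *For all $K\ge2$, $m\ge0$, $l\ge1$ and $P_e\le\frac12$,*

$$c\le\frac{a(K,m,l,P_e)}{\Psi(m,l)+\Psi(0,\sigma l)}\le C.$$

*The upper bound is attained, simultaneously for all $l$, by the following coder. If letter $i$ occurs $k_i$ times in training and $n_i$ times in the first $t$ test symbols, its next coding probability is*

$$\frac{\xi k_i+n_i+1}{\xi m+t+K},\qquad \xi=\frac K{K+L}. \tag{5}$$

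For $m\ge K$, the term $\Psi(m,l)$ has order $K\ln(1+l/m)$. The other term is the price of confidence. It is the cost of universally coding $s=\sigma l$ symbols without training. Its order is $s\ln K$ for $s\le1$, $s\ln(1+K/s)$ for $1\le s\le K$, and $K\ln(1+s/K)$ for $s\ge K$. Thus online learning first removes the factor $\ln K$ of [7], and then moves $L$ inside the logarithm.

At $t=0$, (5) is essentially the confidence-dependent smoothing of [7]. Discounted training counts are used in [12] for a different purpose, namely mismatch between training and test sources.

We will use two elementary relations:

$$\Psi(n,s+1)-\Psi(n,s)=\ln\Big(1+\frac K{n+s+1}\Big),\qquad 1\le\frac{\partial_s\Psi(n,s)}{\ln\big(1+\frac K{n+s+1}\big)}\le2. \tag{6}$$

### A. Converse

Take a coder that guarantees $a$, and call $p$ *covered* by $x^m$ if $R(p,x^m)\le a$. For any prior on $p$, the information $I_t=I(p;Y^t)$ is concave and nondecreasing in $t$, with $I_0=0$. If one $x^m$ covers all sources of the prior, the redundancy–capacity inequality gives

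$$a\ge I_l\ge\frac{I_t}{\max(1,t/l)}\quad\text{for all }t. \tag{7}$$

There are two ways to obtain such a prior.

(a) For any prior, some $x^m$ covers a set of posterior probability at least $\frac12$. Condition the posterior on that set.

(b) The all-ones sequence covers every $p$ with $p_1\ge1-\sigma$, since its probability under $p$ exceeds $e^{-L}$.

We use (a) for $(n,s)=(m,l)$ and (b) for $(n,s)=(0,\sigma l)$. In both cases we show, with $u=s/(n+K)$, that

$$a\ge cK\ln(1+u), \tag{8}$$

$$a\ge cs\ln\frac K{n+s+1}\qquad\text{if }n+s+1\le K/16. \tag{9}$$

*Proof of (8):* Suppose a parameter vector can be estimated from $Y^t$ within distance $\epsilon$ with probability at least $\frac12$, and every ball of radius $\epsilon$ has prior mass at most $\beta$. Fano's inequality then gives $I_t\ge\frac12\ln(1/\beta)-\ln2$. Also, the empirical distribution of $Y^t$ satisfies $E(\sqrt{\hat p_i}-\sqrt{p_i})^2\le1/t$.

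In case (a), let $v=(\sqrt{p_i})_i$ be uniform on the positive part of the unit sphere. By (4) and $\prod p_i^{k_i}\le\prod(k_i/m)^{k_i}$, its posterior density with respect to area is

$$\frac{2^{K-1}\Gamma(m+K/2)}{\prod_i\Gamma(k_i+\frac12)}\prod_ip_i^{k_i}\le\big(C(m+K)\big)^{(K-1)/2}.$$

Conditioning at most doubles it. The part of the unit sphere inside a ball of radius $\epsilon$ has area at most that of the ball's boundary, which is at most $(C\epsilon^2/K)^{(K-1)/2}$. Take $\epsilon^2=2K/t$.

In case (b), let $p_i=\sigma v_i^2$ for $i\ge2$, where $v$ is uniform on the positive part of the unit ball of $\mathbb R^{K-1}$. Take $\epsilon^2=2K/(\sigma t)$ and $\beta=(2\epsilon)^{K-1}$.

In both cases we obtain $I_{jl}\ge\frac{K-1}4\ln(ju/C_0)$ for all integers $j\ge1$, with an absolute $C_0\ge1$. Choose $j=\lceil eC_0(1+u)/u\rceil$. Then (7) gives

$$a\ge cK\frac u{1+u}\big(1+\ln(1+u)\big)\ge cK\ln(1+u).\qquad\blacksquare$$

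*Proof of (9):* Form $J=\lceil2(n+s+1)\rceil$ disjoint blocks from the letters $2,\dots,K$, each of size

$$b=\lfloor(K-1)/J\rfloor\ge\sqrt{K/(n+s+1)}.$$

Choose a letter $U_j$ uniformly and independently from each block. Give each chosen letter mass $s/(lJ)$, and give the remainder to letter 1.

In case (b), $H(U)=J\ln b$. In case (a), training reveals at most $m$ choices and conditioning costs at most $\ln2$. So in both cases $H(U)\ge\frac J2\ln b$ under the resulting prior.

The set $T$ of blocks hit by $Y^l$ is independent of $U$. It contains each block with probability at least $1-e^{-s/J}\ge s/(2J)$. Shearer's inequality gives

$$a\ge I_l\ge H(U_T|T)\ge\frac s{2J}H(U)\ge\frac s4\ln b.\qquad\blacksquare$$

It remains to deduce $a\ge c\Psi(n,s)$. By (6) and the inequality $n+v+1\ge(v/s)(n+s+1)$ for $v\le s$,

$$\Psi(n,s)\le2s\Big[1+\ln\Big(1+\frac K{n+s+1}\Big)\Big].$$

So (9) suffices when it applies. If $n+1>K/32$, then $n+j\ge(n+K)/33$, so $\Psi(n,s)\le33K\ln(1+u)$ and (8) suffices. In the remaining case $s>K/32\ge n+1$, so $u\ge1/33$. From $n+j\ge(j/K)(n+K)$ we get $\Psi(n,s)\le K\ln(1+u)+K$, and again (8) suffices. This proves the lower bound of Theorem 1.

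### B. Coding

We first show that the effect of a small $P_e$ can be confined to one set of letters. Put $Z_i=(\sqrt{k_i}-\sqrt{mp_i})^2$.

**Lemma 2.** *With probability at least $1-P_e$ there is a set $B$ of letters such that*

$$\sum_{i\in B}Z_i\le4L,\qquad\sum_{i\notin B}(Z_i+Z_i^2)\le CK.$$

*Proof:* Agrawal [13, Thm. I.3] proved that $Ee^{mD(\hat p\|p)/2}\le2^j$ for the empirical distribution of $m$ samples on $j+1$ letters. Given a set $A$ of $j$ letters, merge all other letters into one. Since $Z_i\le d(k_i,mp_i)$, we get $E\exp(\frac12\sum_AZ_i)\le2^j$.

There are at most $(eK/j)^j$ sets of size $j$. By Markov's inequality and a union bound, with probability at least $1-P_e\sum_{j\ge1}2^{-j}$ every nonempty $A$ satisfies

$$\sum_AZ_i\le2L+2|A|\ln(4eK/|A|).$$

Sort the $Z_i$ in decreasing order. Let $j$ be the last index with $Z_{(j)}>4\ln(4eK/j)$, or $0$ if there is none. Let $B$ consist of the first $j$ letters. Then $\sum_BZ_i\le2L+\frac12\sum_BZ_i$, which is the first claim. The second follows from $\sum_{j\le K}\ln^2(4eK/j)\le CK$. ∎

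Fix a training sequence in this event. The redundancy of (5) is $\sum_{t<l}\rho_t$, where, with $M=\xi m+t$,

$$\rho_t=\sum_ip_i\,E\ln\frac{(M+K)p_i}{\xi k_i+n_i+1}.$$

We claim that

$$\rho_t\le C\ln\Big(1+\frac K{M+1}\Big)+C\sigma\ln\Big(1+\frac K{1+(t+1)\sigma}\Big). \tag{10}$$

If $M<1$, this follows from $\rho_t\le\ln(K+1)$. Let $M\ge1$, and put

$$w_i=Mp_i,\qquad y_i=\xi k_i+tp_i,\qquad\bar y_i=\max(1,y_i).$$

Then $\sum w_i=\sum y_i=M$ and $z_i:=(\sqrt{w_i}-\sqrt{y_i})^2\le\xi Z_i$. Moreover,

$$E\frac1{\xi k_i+n_i+1}=\int_0^1v^{\xi k_i}(1-p_i+p_iv)^t\,dv\le\int_0^1e^{-y_i(1-v)}dv\le\frac1{\bar y_i}.$$

Jensen's inequality therefore gives

$$\rho_t\le\ln(1+K/M)+\sum_ip_i\ln(w_i/\bar y_i). \tag{11}$$

Let $A=\{i\in B:w_i>4\bar y_i\}$ and $q=\sum_Ap_i$. On $A$ we have $w_i\le4z_i$, so $Mq\le16\xi L$. This implies $Mq\le16K$ and $mq\le16L$, and hence $q\le17\sigma$. For $i\in A$,

$$\frac{w_i}{\bar y_i}\le\frac{Mp_i}{\max(1,tp_i)}\le\frac{Mq}{\max(1,tq)}\le\frac{32K}{1+tq}.$$

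So $A$ contributes at most $q\ln(1+32K/(1+tq))$ to (11). This function is increasing in $q$, so it is bounded by the second term of (10).

For every letter,

$$\frac{w_i^2}{\bar y_i}-2w_i+y_i\le1+\frac{(w_i-y_i)^2}{\bar y_i}=1+z_i\frac{(\sqrt{w_i}+\sqrt{y_i})^2}{\bar y_i}.$$

The last term is at most $9z_i$ on $B\setminus A$, and at most $8z_i+2z_i^2$ outside $B$. Also $\sum_{i\notin A}(w_i-y_i)\le0$. Lemma 2 and $\xi L\le K$ now give $\sum_{i\notin A}(w_i^2/\bar y_i-w_i)\le CK$. By Jensen's inequality, with the ratio on $A$ replaced by 1,

$$\sum_{i\notin A}p_i\ln\frac{w_i}{\bar y_i}\le\ln\Big(1+\frac{CK}M\Big).$$

This proves (10).

Summing (10) and using (6) bounds the redundancy by $C\Psi(\xi m,l)+C\Psi(0,\sigma l)$. If $L\le K$, then $\xi\ge\frac12$ and $\Psi(\xi m,l)\le2\Psi(m,l)$. If $L>K$, then $\xi m+j\ge j/(2\sigma)$ for $j\le K$, and $\Psi(\xi m,l)\le2\Psi(0,\sigma l)$. This completes the proof of Theorem 1. ∎

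## III. Online Learning with Large Alphabets

The exact limit is expressed through a single letter. Let $(\Lambda,k)$ be a random pair in $[0,\infty)\times\{0,1,\dots\}$ with finite means. Given the pair, let $N\sim\mathbb P_{r\Lambda}$. These variables represent the expected training count, the observed training count and the test count. The *cost* of the pair is $E\,D(P_{k|\Lambda}\|\mathbb P_\Lambda)$. Define

$$F(r,\kappa,\nu)=\sup\big\{I(\Lambda;N|k):\ E\,D(P_{k|\Lambda}\|\mathbb P_\Lambda)\le\kappa,\ \ E\Lambda=Ek=\nu\big\}. \tag{12}$$

For $\nu=\infty$ the last constraint is omitted.

**Theorem 3.** *Let $K\to\infty$ with*

$$\frac lm\to r\in(0,\infty),\qquad\frac{\ln(1/P_e)}K\to\kappa\in[0,\infty),\qquad\frac mK\to\nu\in(0,\infty].$$

*Then*

$$\frac1K\,a(K,m,l,P_e)\to F(r,\kappa,\nu).$$

This includes fixed $P_e$, exponentially small $P_e$, and training sequences so short that most letters are never seen. The form of (12), and the change of measure in the converse, are modeled on Haroutunian's sphere-packing bound [14]. The restriction of a prior to a set of non-negligible mass is as in [15].

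**Lemma 4.** *$F$ is finite and continuous for $r>0$, $\kappa\ge0$ and $0<\nu<\infty$. The same holds for $F(r,\kappa,\infty)$.*

*Proof:* The cost is convex in the law of $(\Lambda,k)$. The information is concave in that law, because

$$I(\Lambda;N|k)=\min_{(Q_k)}E\,D(\mathbb P_{r\Lambda}\|Q_k). \tag{13}$$

Hence $F$ is concave and nondecreasing in $\kappa$. It is nondecreasing in $\nu$, since we can mix in a large constant $\Lambda$ with Poisson $k$, using arbitrarily small probability.

As in (7), $F$ is nondecreasing in $r$ and $F/r$ is nonincreasing. For $\alpha\le1$, replace $\Lambda$ by $\alpha\Lambda$ and thin $k$ with retention probability $\alpha$. Data processing gives $F(r,\kappa,\nu)\le F(r/\alpha,\kappa,\alpha\nu)$. Thus small relative changes of $r$ and $\nu$ cause small relative changes of $F$. It remains to prove finiteness, and continuity at $\kappa=0$.

By (4), the Gamma density with shape $u+\frac12$ and rate $t$ is $\sqrt{t/(2\pi\lambda)}\,e^{\theta(u)-d(u,t\lambda)}$. Let $Q^\circ_k$ be the mixture of $\mathbb P_{r\lambda}$ under this density with $u=k$ and $t=1$. After observing $n$, the posterior has $u=k+n$ and $t=1+r$. Bayes' rule gives

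$$\mathbb P_{r\lambda}(n)/Q_k^\circ(n)\le\sqrt{1+r}\;e^{d(k,\lambda)}. \tag{14}$$

For $k\sim\mathbb P_\lambda$, Chernoff's bound gives $P(d(k,\lambda)>t)\le2e^{-t}$, so $Ee^{d(k,\lambda)/2}\le3$. The Donsker–Varadhan inequality then gives $E\,d(k,\Lambda)\le2(\kappa+\ln3)$ for any pair of cost at most $\kappa$. By (13) and (14), $F$ is finite.

Now let $V$ be a feasible law in (12). Let $W$ have the same $\Lambda$-marginal and Poisson $k$, and set

$$g=D\big(\mathbb P_{r\Lambda}\,\|\,(1-\epsilon)W_{N|k}+\epsilon Q_k^\circ\big).$$

Then $E_Wg\le F(r,0,\nu)-\ln(1-\epsilon)$. By (14), $0\le g\le d(k,\Lambda)+C_{\epsilon,r}$. For $0<\kappa\le1/16$, the Donsker–Varadhan inequality and $e^v\le1+v+v^2e^v$ give

$$E_Vg\le\frac{\kappa+\ln E_We^{\sqrt\kappa g}}{\sqrt\kappa}\le E_Wg+C'_{\epsilon,r}\sqrt\kappa.$$

Apply (13), and let $\kappa\to0$ and then $\epsilon\to0$. ∎

### A. Converse

Take coders that guarantee $a$. Fix a feasible pair with information $I$ and cost $\kappa'$, where $\kappa'<\kappa$ or $\kappa'=\kappa=0$. By Lemma 4 it suffices to show $\liminf a/K\ge I$.

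Fix small $\epsilon,\eta>0$ and put $J=\lfloor(1-\epsilon)K\rfloor$. Draw independent copies $(\Lambda_i,k_i)$, $1\le i\le J$, of the pair. One further letter, labeled 0, takes the remainder:

$$\Lambda_0=m-\sum_{i=1}^J\Lambda_i,\qquad k_0=m-\sum_{i=1}^Jk_i.$$

When both are nonnegative, let $p_i=\Lambda_i/m$, and let $X^m$ be a uniformly random sequence with counts $k_i$. Unused letters have probability zero. Call the law of this experiment $V$.

Let $\mathcal T$ be the event that $\Lambda_0,k_0\ge\epsilon m/2$, that $d(k_0,\Lambda_0)\le\eta K$, and that

$$\sum_{i=1}^J\ln\frac{P_{k|\Lambda}(k_i|\Lambda_i)}{\mathbb P_{\Lambda_i}(k_i)}\le(\kappa'+\eta)K,\qquad\sum_{i=1}^JD(\mathbb P_{r\Lambda_i}\|P_{N|k=k_i})\ge J(I-\epsilon).$$

The law of large numbers gives $V(\mathcal T)\to1$. For the conditions on letter 0, note that if $\nu<\infty$, both $\Lambda_0/K$ and $k_0/K$ tend to $\epsilon\nu$. If $\nu=\infty$, both $\Lambda_0$ and $k_0$ equal $m-O(K)$ with probability tending to one, and then $d(k_0,\Lambda_0)=O(K^2/m)=o(K)$.

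Under genuine sampling from $p$, the counts have probability

$$\frac{\mathbb P_{\Lambda_0}(k_0)}{\mathbb P_m(m)}\prod_{i=1}^J\mathbb P_{\Lambda_i}(k_i).$$

The first factor is at least $e^{-d(k_0,\Lambda_0)}$, because $\mathbb P_n(n)$ decreases in $n$. When $\Lambda_0\ge\epsilon m/2$, it is at most $C/\sqrt\epsilon$.

If $\kappa>0$, choose $2\eta<\kappa-\kappa'$. The lower bound on the factor gives

$$V(\mathcal T,\ R>a)\le P_e\,e^{(\kappa'+2\eta)K}\to0.$$

If $\kappa=0$, the $k_i$ are conditionally Poisson under $V$. The upper bound on the factor and $P_e\le\frac12$ then give $V(\mathcal T,\ R\le a)\ge c\sqrt\epsilon-o(1)$. In both cases $V(\mathcal T,\ R\le a)\ge c_\epsilon>0$ for large $K$.

Choose $x^m$ for which this event has conditional probability at least $c_\epsilon$. Given $x^m$, the variables $\Lambda_1,\dots,\Lambda_J$ are independent under $V$. Counts $N_i\sim\mathbb P_{r\Lambda_i}$ therefore have joint law $\bar Q=\prod_iP_{N|k=k_i}$.

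Now condition also on $\mathcal T$ and $R\le a$. The law $Q'$ of the $N_i$ satisfies $Q'\le\bar Q/c_\epsilon$. Under the resulting prior,

$$I(p;N^J)=E\sum_{i=1}^JD(\mathbb P_{r\Lambda_i}\|P_{N|k=k_i})-D(Q'\|\bar Q)\ge J(I-\epsilon)+\ln c_\epsilon.$$

The $N_i$ can be read from a test sequence of independent length $t\sim\mathbb P_{rm}$. Every source of the prior is covered by $x^m$, so (7) gives

$$I(p;N^J)\le a\,E\max(1,t/l)=(1+o(1))\,a.$$

Divide by $K$, and let $K\to\infty$ and then $\epsilon\to0$. ∎

### B. Coding

The coder is obtained from a game in which the adversary chooses the source and may also bias the training data. The constraint on the bias is the usual dual description of expected shortfall [16].

Let $\mathcal V$ be the convex set of finitely supported laws of $(p,X^m)$ with $P(x^m|p)\le p^m(x^m)/P_e$. Given $(p,X^m)$, let $Y^l\sim p^l$.

**Proposition 1.** $\displaystyle a(K,m,l,P_e)\le\sup_{\mathcal V}I(p;Y^l|X^m)$.

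*Proof:* Restrict to the compact convex set of coders with $Q\ge\epsilon K^{-l}$. The payoff $E\,R(p,X^m)$ is continuous and convex in $Q$, and affine in the law. For a given law, mixing the Bayes coder with the uniform distribution achieves at most $I(p;Y^l|X^m)-\ln(1-\epsilon)$. By the minimax theorem [17], a single coder has payoff at most

$$a'=\sup_{\mathcal V}I(p;Y^l|X^m)-\ln(1-\epsilon)$$

against all of $\mathcal V$.

Suppose $P(R(p,X^m)>a')>P_e$ for some $p$. Conditioning $p^m$ on this event gives a member of $\mathcal V$ with payoff above $a'$, a contradiction. Let $\epsilon\to0$. ∎

We reduce this bound to one letter. Fix a law in $\mathcal V$. If $\nu<\infty$, put $T=m$. If $\nu=\infty$, draw $T$ independently from $\mathbb P_m$ conditioned on $T\le m$. Then $D(P_T\|\mathbb P_m)$ is $O(\ln K)$ in the first case and $O(1)$ in the second.

Let $k^K$ be the counts of $X^T$, and put $\Lambda_i=mp_i$. Convexity, superadditivity against a product law, and data processing give

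$$\sum_iE\,D(P_{k_i|\Lambda_i}\|\mathbb P_{\Lambda_i})\le E\,D\Big(P_{k^K|p}\,\Big\|\,\prod_i\mathbb P_{\Lambda_i}\Big)\le L+o(K). \tag{15}$$

Let $N^K$ be the counts of a test sequence of independent length $t\sim\mathbb P_l$. These counts are sufficient for $p$, and are independent given $p$. Concavity in the test length, together with $E\min(1,t/l)\to1$, yields

$$\begin{aligned}I(p;Y^l|X^m)&\le I(p;Y^l|k^K)\\&\le(1+o(1))\,I(p;N^K|k^K)\\&\le(1+o(1))\sum_iI(\Lambda_i;N_i|k_i).\end{aligned} \tag{16}$$

The error terms are uniform over $\mathcal V$.

Let $(\Lambda,k)$ be $(\Lambda_i,k_i)$ for a uniformly random $i$. By convexity and (15), its cost is at most $\kappa+o(1)$. By concavity, its information is at least the average of the terms in (16). If $T=m$, both its means equal $m/K$. Proposition 1 and Lemma 4 now give $\limsup a/K\le F(r,\kappa,\nu)$, which completes the proof of Theorem 3. ∎

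## IV. The CLT Regime and the Poisson Regime

We now take $\nu=\infty$ and write $F(r,\kappa)$. Let $x\ge1$ solve $x-1-\ln x=2\kappa$, and put

$$G(r,\kappa)=\tfrac12\ln(1+rx).$$

To first order, $Kx$ is the $(1-P_e)$-quantile of a chi-square variable with $K$ degrees of freedom. So $G$ is the large-alphabet counterpart of the Gaussian converse in [1].

**Theorem 5.** *There are absolute constants $0<s_0<s_1$ such that:*

1. *$F\ge G$ always, with equality for $\kappa=0$.*
2. *For each $\kappa>0$, $F/G\to\infty$ as $r\to0$. If $\kappa\ge\frac16$ and $r\kappa\le s_0$, then $F>G$.*
3. *If $\kappa\ge\frac16$ and $r\kappa\ge s_1$, then $F=G$.*

*In particular, for every $\kappa\ge\frac16$ the limit $F$ is not analytic in $r$.*

### A. Converse

To prove $F\ge G$, let $\Theta$ be uniform on $[-v,v]$ and let $Z$ be an independent standard normal variable. For large $T$ put

$$\Lambda=T^2+T\Theta,\qquad k=\max\big(0,\lfloor\Lambda+T\sqrt x\,Z\rfloor\big).$$

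We have $-\ln\mathbb P_\lambda(k)\le d(k,\lambda)+\frac12\ln(2\pi(k+1))$. As $T\to\infty$, dominated convergence gives $E\,d(k,\Lambda)\to x/2$. Also $H(k|\Lambda)=\frac12\ln(2\pi exT^2)+o(1)$. So the cost is at most $\kappa+o(1)$.

After centering and scaling, $k$ and $N$ converge, jointly with $\Theta$, to observations of $\Theta$ in independent Gaussian noises of variances $x$ and $1/r$. Together these are equivalent to one observation with noise variance $x/(1+rx)$.

Write $j(\tau)=I(\Theta;\Theta+\sqrt\tau Z)$. In the identity $I(\Lambda;N|k)=I(\Theta;k,N)-I(\Theta;k)$, apply lower semicontinuity to the first term and data processing to the second. With Lemma 4 this gives

$$F(r,\kappa)\ge j\big(x/(1+rx)\big)-j(x).$$

As $v\to\infty$, $j(\tau)=\ln(2v)-\frac12\ln(2\pi e\tau)+o(1)$. Hence $F\ge G$.

For part 2, put $s=r\kappa$. Theorems 1 and 3 give

$$F(r,\kappa)\ge c\int_0^1\ln(1+s/v)\,dv\ge cs\ln(1/s).$$

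On the other hand $G\le rx/2$, and $x\le C\kappa$ when $\kappa\ge\frac16$. Both claims follow. This excess over $G$ comes from construction (b) of Section II-A, that is, from letters never seen in training.

### B. Coding

Let $\kappa=0$, and first let $\Lambda$ be bounded. Consider a Bernoulli source with parameter $\Lambda/n$, training length $n$ and test length $\lfloor rn\rfloor$. By (3) and the chain rule, as in [1, Sec. II], its conditional information is at most

$$\sum_{t=n}^{n+\lfloor rn\rfloor-1}\frac{1+o(1)}{2t}\to G(r,0).$$

The counts converge to Poisson counts with uniformly exponential tails, so their entropies converge. Thus $I(\Lambda;N|k)\le G(r,0)$.

For unbounded $\Lambda$, condition on whether $\Lambda>T$, an event of probability $q$. This gives $I(\Lambda;N|k)\le G(r,0)+qF(r,0)+h(q)$, where $h$ is the binary entropy. Letting $T\to\infty$ finishes part 1.

Part 3 requires bounds that hold for every count. The fluctuations of Poisson training counts produce an excess over the Gaussian value. We show that it is offset by a saving in coding the test counts. The coding distribution below is a tilted version of the digamma distribution of Cheraghchi and Ribeiro [18].

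**Lemma 6.** *For each $\epsilon>0$ there is $\gamma_0>0$ with the following property. For $0<\gamma\le\gamma_0$ and $z\ge0$, some distribution $Q$ satisfies, for all $y\ge0$,*

$$D(\mathbb P_y\|Q)\le\gamma\,d(z,y)+\frac12\ln\frac1\gamma-\frac{1-\gamma}2-(1-\epsilon)\,\theta(\gamma z).$$

*Proof:* Let $\psi$ be the digamma function and $N\sim\mathbb P_y$. The function $E\psi(N+1)-\ln y$ has derivative $-e^{-y}/y$ and vanishes at infinity. Therefore, with the convention $0\,\psi(0)=0$,

$$E\psi(N+1)\ge\ln y,\qquad E[N\psi(N)]=y\,E\psi(N+1)\ge y\ln y.$$

Put $u=\gamma z$, $y_n=e^{\psi(n+1)}$ and $w_n=e^{n\psi(n)-n}/n!$. Let $Q(n)=w_ny_n^ue^{-\gamma n}/\Omega$, where $\Omega$ normalizes. The two inequalities give

$$D(\mathbb P_y\|Q)\le\gamma y-u\ln y+\ln\Omega=\gamma\,d(z,y)+u-u\ln z+\ln\Omega. \tag{17}$$

We compare $\Omega$ with the integral of $f(y)=y^{u-1/2}e^{-\gamma y}$. By (4),

$$\int_0^\infty f=\sqrt{2\pi/\gamma}\;z^ue^{-u-\theta(u)}. \tag{18}$$

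Stirling's expansions give $y_n=n+\frac12+O(\frac1{n+1})$ and $w_n\sqrt{2\pi ey_n}=1+O(\frac1{n+1})$. The trapezoid weights $t_n$ of the nodes $y_n$ are bounded below and equal $1+O(\frac1{n+1})$. Hence, for $\gamma\le1$ and $g(y)=(1+C/y)f(y)$,

$$\sqrt{2\pi e}\,e^{-\gamma/2}\,\Omega\le\sum_nt_ng(y_n)\le\int_{y_0}^\infty\big(g+C|g''|\big)\le(1+C\delta)\int_0^\infty f.$$

Here, for $Y$ with density proportional to $f$,

$$\delta=E\Big[\mathbf 1_{\{Y\ge y_0\}}\Big(\frac1Y+\Big(\frac{u-1/2}Y-\gamma\Big)^2+\frac{u+1}{Y^2}\Big)\Big].$$

For $u\ge2$, the three expectations without the indicator are

$$\frac\gamma{u-\frac12},\qquad\frac{\gamma^2}{u-\frac32},\qquad\frac{(u+1)\gamma^2}{(u-\frac12)(u-\frac32)}.$$

For $u<2$, we have $\delta\le C(EY^{-1/4}+\gamma^2)\le C\gamma^{1/4}$. So in all cases $\delta\le C\gamma^{1/4}/(1+u)$. For small enough $\gamma$, this gives $\ln(1+C\delta)\le\epsilon\,\theta(u)$ uniformly in $u$. Substituting this and (18) into (17) proves the lemma. ∎

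**Lemma 7.** *There is an absolute $\epsilon\in(0,1)$ such that, if $\kappa\ge\frac16$, every pair of cost at most $\kappa$ satisfies*

$$\frac1x\,E\,d(k,\Lambda)\le\frac12+(1-\epsilon)\,E\,\theta(k/x).$$

*Proof:* Put $\alpha=1/x$ and $\Delta(k)=S(\alpha k)-S(k)$, with $\Delta(0)=\frac12\ln x$ by continuity. For $\mu=\alpha\lambda$, (4) gives

$$\mathbb P_\lambda(k)\,e^{(1-\alpha)d(k,\lambda)-\Delta(k)}=\sqrt\alpha\;\frac{\mu^{\alpha k}e^{-\mu}}{\Gamma(\alpha k+1)}.$$

The sum over $k$ is a Mittag-Leffler series. Its Laplace inversion formula [19] reads, for $0<\alpha<1$,

$$\sum_{k\ge0}\frac{\mu^{\alpha k}}{\Gamma(\alpha k+1)}=\frac{e^\mu}\alpha-\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{e^{-\mu v}v^{\alpha-1}\,dv}{v^{2\alpha}-2v^\alpha\cos\pi\alpha+1}\le\frac{e^\mu}\alpha.$$

So $e^{(1-\alpha)d(k,\lambda)-\Delta(k)}$ has mean at most $\sqrt x$ under every $\mathbb P_\lambda$. The Donsker–Varadhan inequality and $\kappa+\frac12\ln x=\frac{x-1}2$ give

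$$\frac1x\,E\,d(k,\Lambda)\le\frac12+\frac{E\Delta(k)}{x-1}.$$

It remains to bound the ratio

$$\frac{S(u)-S(xu)}{(x-1)\,\theta(u)}$$

away from 1. By strict convexity of $S$, it is strictly decreasing in $x$, and it equals 1 at $x=2$. Let $x_0$ correspond to $\kappa=\frac16$. Then $x_0>2$, because $1-\ln2<\frac13$.

At $x=x_0$ the ratio is continuous and below 1 for all $u>0$. Its limits at $0$ and $\infty$ are $\ln x_0/((x_0-1)\ln2)$ and $2/x_0$, both below 1. Hence it is at most $1-\epsilon$ for all $u\ge0$ and $x\ge x_0$. ∎

To prove part 3, take $\epsilon$ from Lemma 7 and set $\gamma=1/(1+rx)$. Since $x\ge2\kappa$, we have $\gamma\le\gamma_0$ once $r\kappa$ exceeds an absolute constant. Note that $\gamma r=(1-\gamma)/x$. In (13), use the distribution of Lemma 6 with $z=rk$. Lemmas 6 and 7 give

$$\begin{aligned}I(\Lambda;N|k)&\le G+(1-\gamma)\Big[\frac{E\,d(k,\Lambda)}x-\frac12\Big]-(1-\epsilon)\,E\,\theta\Big(\frac{(1-\gamma)k}x\Big)\\&\le G+(1-\epsilon)\,E\Big[(1-\gamma)\,\theta\Big(\frac kx\Big)-\theta\Big(\frac{(1-\gamma)k}x\Big)\Big]\le G,\end{aligned}$$

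because $\theta$ is positive and decreasing. This completes the proof of Theorem 5. ∎

## V. Conclusion

Up to constants, the PAC redundancy of an iid source is a learning cost plus the cost of universally coding a fraction $L/(m+L)$ of the test sequence. At this accuracy no confidence set is needed, since an ordinary adaptive coder with discounted training counts suffices.

For large alphabets, (12) gives the exact tradeoff between training length, test length, redundancy and error exponent. It shows that the Poisson regime is critical for short test sequences, but that for $\kappa\ge\frac16$ enough online learning removes its effect on the limit entirely. We have not located the transition point. We have also not determined whether $F=G$ for large $r$ when $0<\kappa<\frac16$, although Theorem 3 holds in that range too.
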